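\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Singular Vectors, Error Correction Mechanisms,\\ and a Square Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Barigozzi, Lippi and Luciani have shown that an $r$-dimensional $I(1)$ vector with rational dynamics, $q<r$ shocks and cointegration rank $c$ generically obeys a Vector Error Correction Mechanism with $c$ error terms and {\it finitely many} lags. This paper gives a short, self-contained proof of their theorem. A count of dimensions shows that the autoregressive polynomial can be found by solving a {\it square} linear system. A count of degrees then gives its determinant and its rank at unity. No resultants, canonical forms or results on zeroless matrices are used. The proof also yields an explicit bound for the number of lags, which is attained in the moving-average case with $r=q+1$.
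\end{abstract}

\section{Introduction}\label{intro}

In Large-Dimensional Dynamic Factor Models the number $r$ of common factors is typically larger than the number $q$ of common shocks, so that the factor vector $F_t$ is singular. Suppose that $F_t$ is $I(1)$, has cointegration rank $c$, and solves
\begin{equation}\label{arima}
(1-L)F_t=S(L)^{-1}C(L)u_t,
\end{equation}
where $u_t$ is a $q$-dimensional white noise and $S(L)$, $C(L)$ are matrix polynomials. \citet{BLL15}, BLL hereafter, prove in their Proposition 3 that for generic parameter values $F_t$ obeys the Vector Error Correction Mechanism (VECM)
\begin{equation}\label{vecm}
A(L)F_t=A^*(L)(1-L)F_t+\alpha\beta'F_{t-1}=h+C(0)u_t,
\end{equation}
in which $\alpha$ and $\beta$ have rank $c$ and $A(L)$ is a {\it polynomial}. In the non-singular theory of \citet{EG87} and \citet{J95}, by contrast, removing a moving average normally takes infinitely many lags. Representation \eqref{vecm} underlies the estimation method of \citet{BLL16}.

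BLL's proof has three stages. First, following Johansen, the zero at $z=1$ is extracted from $C(z)$, which leaves an auxiliary matrix $M(z)$. Second, the resultant of two minors is used to show that $M(z)$ is generically zeroless, i.e.\ of rank $q$ at every complex $z$. Third, a stable polynomial left inverse of $M(z)$ is obtained by quoting a theorem of Anderson and Deistler, see \citet{AD08} and \citet{D10}. The journal version, \citet{BLL20}, also combines Johansen's argument with the Anderson--Deistler theory. In the stationary case, the short account in \citet[Section 3.3]{LDA22} likewise starts from generic zerolessness, and then completes a zeroless matrix to a unimodular one.\footnote{\citet{DW17} deal with a different question, the description of the cointegrating space of a singular ARMA system.}

We bypass all three stages. Representation \eqref{vecm} follows, with $A=BS$, once we have a matrix polynomial $B(z)$ such that
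\begin{equation}\label{key}
B(z)C(z)=(1-z)C(0),\qquad B(0)=I_r,
\end{equation}
and $B(1)$ has rank $c$. Now \eqref{key} is {\it linear} in the coefficients of $B(z)$, and for a suitable choice of the unknowns there are exactly as many unknowns as equations. One bidiagonal example shows that the system is generically non-singular. Taking determinants in \eqref{key} and comparing degrees then forces $\det B(z)=(1-z)^{r-c}$ and $\rank B(1)=c$. As an illustration, with $r=2$, $q=c=1$ and $\theta_1\neq\theta_2$,
$$
C(z)=\begin{pmatrix}1+\theta_1z\\1+\theta_2z\end{pmatrix},\qquad
B(z)=I_2-\frac{z}{\theta_2-\theta_1}\begin{pmatrix}1+\theta_1\\1+\theta_2\end{pmatrix}\begin{pmatrix}\theta_2&-\theta_1\end{pmatrix},\qquad \det B(z)=1-z.
$$

Several ideas are borrowed, although no result from their sources is needed. Writing multiplication by a polynomial matrix as a constant generalized Sylvester matrix is classical, see \citet{BKAK78}. Generic full rank of such matrices is studied in \citet{DVD17}, and bidiagonal examples are standard in that literature. The use of $q+1$ coordinates and their lags to obtain an autoregression of explicit order comes from \citet{FHLZ15}, who treat stationary vectors. Checking a generic property at a single point is a standard device, also used by BLL. What we add is the inclusion of the cointegration restriction in the count of dimensions, so that the polynomial in the levels is obtained directly, and the count of degrees that replaces the stable-inverse theorem.

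Section \ref{setting} introduces the model and four generic conditions. In Section \ref{repr} we solve \eqref{key} and derive the VECM. In Section \ref{conseq} we recover BLL's formulas for its coefficients and discuss the number of lags. A summary is in Section \ref{concl}. The genericity of the four conditions is verified in the Appendix.

\section{Singular $I(1)$ vectors}\label{setting}

\subsection{The parametric family}

The setting is that of BLL, Definitions 2, 3 and 4.

\begin{definition}\label{family}\textbf{(Rational reduced-rank I(1) family)}
Fix integers $r>q>0$, $r-q\le c<r$, $s_1\ge0$ and $s_2\ge 0$, and put $m=r-c$. Let
\begin{equation}\label{param}
C(z)=\xi\eta'+(1-z)D+(1-z)^2E(z),
\end{equation}
where $\xi$ is $r\times m$, $\eta$ is $q\times m$, $D$ is $r\times q$, and $E(z)$ is an $r\times q$ polynomial matrix of degree at most $s_1$. Let $S(z)$ be an $r\times r$ polynomial matrix of degree at most $s_2$ with $S(0)=I_r$. The vector $p$ of all the free coefficients ranges over an open set $\Pi\subseteq\mathbb R^\lambda$, on which $\det S(z)\neq0$ for $|z|\le1$. Given a zero-mean $q$-dimensional white noise $u_t$ with non-singular covariance matrix $\Gamma$, the square-integrable solutions $F_t$, $t\in\mathbb Z$, of \eqref{arima} form a rational reduced-rank $I(1)$ family with cointegration rank $c$.
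\end{definition}

\begin{definition}\textbf{(Generic properties and I(0) vectors)}
A property is generic if the points of $\Pi$ at which it fails form a nowhere dense set. A weakly stationary vector is $I(0)$ if it has a rational spectral density whose value at frequency zero is not the zero matrix.
\end{definition}

We add two comments.
\begin{enumerate}
\item[C1.] Put $U(z)=S(z)^{-1}C(z)$, and define the random walk $\nu_t$, $t\in\mathbb Z$, by $\nu_0=0$ and $(1-L)\nu_t=u_t$. The $L_2$ norm of $\nu_t$ is $O(|t|^{1/2})$, while a rational filter without poles in $|z|\le1$ has geometrically decaying coefficients. Such filters can therefore be applied to $\nu_t$ and composed as usual, all series converging absolutely in $L_2$. Two solutions of \eqref{arima} differ by a vector that does not depend on $t$, so the solutions are
\begin{equation}\label{solutions}
F_t=U(L)\nu_t+W,
\end{equation}
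where $W$ is any square-integrable random vector.

\item[C2.] Throughout, a dot denotes the derivative in $z$, the columns of $I_r$ are $e_1,\ldots,e_r$, and
$$
d=q-m,\qquad s=s_1+2,\qquad n=qs-d.
$$
Thus $0\le d<q$ and $\deg C\le s$. The integers $m$ and $d$ are the numbers of permanent and transitory shocks.
\end{enumerate}

\subsection{Four generic conditions}

Let $\mathcal X$ be the real vector space of the $1\times r$ polynomial rows
$$
a(z)=\begin{pmatrix}a_1(z)&\cdots&a_{q+1}(z)&0&\cdots&0\end{pmatrix},\qquad \deg a_j<n .
$$
Its dimension is $(q+1)n$. Each condition below amounts to the non-vanishing of a polynomial in $p$, so that one example suffices to establish it. The details are in Appendix \ref{proofs}.

\begin{prop}\label{generic}
Outside a closed, nowhere dense subset of $\Pi$ of Lebesgue measure zero:
\begin{enumerate}
\item[(G1)] $C(1)=\xi\eta'$ has rank $m$;
\item[(G2)] the determinant of the first $q$ rows of $C(z)$, call it $\delta(z)$, has degree $qs$;
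\item[(G3)] the linear map $a(z)\mapsto a(z)C(z)$ is injective on $\mathcal X$;
\item[(G4)] some column of $D+\dot S(1)U(1)$ is not in the column space of $\xi$.
\end{enumerate}
\end{prop}

From now on (G1)--(G4) are assumed. The last one is only needed to show that the error terms are $I(0)$. By (G1), $\xi$ and $\eta$ have rank $m$. We denote by $\xi_\perp$ any $r\times c$ matrix of rank $c$ with $\xi_\perp'\xi=0$.

\section{Representation theory}\label{repr}

\subsection{The autoregressive polynomial}\label{poly}

We first count dimensions. Let $\mathcal Y$ be the space of the $1\times q$ polynomial rows $b(z)$ such that $\deg b<n+s$ and $b(1)$ lies in the row space of $C(1)$. By (G1), the second requirement imposes $d$ independent linear restrictions. Hence
$$
\dim\mathcal Y=q(n+s)-d=(q+1)n=\dim\mathcal X .
$$
The map $a\mapsto aC$ sends $\mathcal X$ into $\mathcal Y$. It is injective by (G3), and is therefore {\it onto} $\mathcal Y$.

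The matrix
$$
R(z)=\frac{(1-z)C(0)-C(z)}{z}
$$
is a polynomial of degree less than $s$, and $R(1)=-C(1)$. Its rows thus belong to $\mathcal Y$, so that $R=XC$ for an $r\times r$ matrix $X(z)$ with rows in $\mathcal X$. Then
$$
B(z)=I_r+zX(z)
$$
solves \eqref{key}.

We now count degrees. Let $J=(e_{q+1}\ \cdots\ e_r)$, so that the square matrix $(C(z)\ \ J)$ has determinant $\delta(z)$. Multiplying this matrix on the left by $B(z)$ and using \eqref{key},
\begin{equation}\label{det}
\det B(z)\;\delta(z)=(1-z)^q\det\begin{pmatrix}C(0)&B(z)J\end{pmatrix}.
\end{equation}
The first column of $B(z)J$ has degree at most $n$. Its other columns are constant, because $X(z)$ is zero beyond column $q+1$. So the right-hand side of \eqref{det} has degree at most $q+n$, and (G2) gives
$$
\deg\det B\le q+n-qs=m .
$$
Let $\mu$ be the dimension of the kernel of $B(1)$. By \eqref{key}, $B(1)C(1)=0$, so that $\mu\ge m$ by (G1). If $T$ is a constant invertible matrix whose first $\mu$ columns span that kernel, the first $\mu$ columns of $B(z)T$ are divisible by $1-z$. Hence $(1-z)^\mu$ divides $\det B(z)$. Since $\det B(z)$ has degree at most $m$ and equals $1$ at $z=0$, we must have $\mu=m$ and $\det B(z)=(1-z)^m$. In summary:

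\begin{prop}\label{Bprop}
Under (G1)--(G3), equation \eqref{key} has a polynomial solution with
$$
\deg B\le n,\qquad \det B(z)=(1-z)^{r-c},\qquad \rank B(1)=c .
$$
\end{prop}

\subsection{The Error Correction representation}\label{ecm}

From $B(1)\xi\eta'=0$ and $\rank\eta=m$ we get $B(1)\xi=0$. Therefore $B(1)=\alpha\xi_\perp'$ for an $r\times c$ matrix $\alpha$, which has rank $c$ because $B(1)$ does. Define
\begin{equation}\label{defs}
A(z)=B(z)S(z),\qquad A^*(z)=\frac{A(z)-zA(1)}{1-z},\qquad \beta=S(1)'\xi_\perp .
\end{equation}
Then $\beta$ has rank $c$, $A^*(z)$ is a polynomial, $A(1)=\alpha\beta'$, and
\begin{equation}\label{split}
A(z)=(1-z)A^*(z)+z\,\alpha\beta' .
\end{equation}

By \eqref{key}, $A(z)U(z)=(1-z)C(0)$. Moreover $\beta'U(1)=\xi_\perp'C(1)=0$, so that $\beta'U(z)=(1-z)V(z)$, where $V(z)$ is rational without poles in $|z|\le1$. Applying $A(L)$ and $\beta'$ to \eqref{solutions},
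\begin{equation}\label{two}
A(L)F_t=\alpha\beta'W+C(0)u_t,\qquad \beta'F_t=\beta'W+V(L)u_t .
\end{equation}
Given $k\in\mathbb R^c$, take any $W$ with $\beta'W=k$, for example $W=\beta(\beta'\beta)^{-1}k$. The first equation in \eqref{two}, together with \eqref{split}, is then \eqref{vecm} with $h=\alpha k$. The second shows that $\beta'F_t$ is weakly stationary, with mean $k$ and rational spectral density.\footnote{No other $W$ has this effect. If $\beta'F_t$ is weakly stationary with mean $k$ and rational spectral density, its time averages converge in mean square to $k$. Those of $V(L)u_t$ converge to zero, so \eqref{two} gives $\beta'W=k$ almost surely.}

At frequency zero this spectral density equals $(2\pi)^{-1}V(1)\Gamma V(1)'$. Differentiating $SU=C$ at $z=1$ gives $\dot S(1)U(1)+S(1)\dot U(1)=-D$, whence
$$
V(1)=-\beta'\dot U(1)=\xi_\perp'\bigl(D+\dot S(1)U(1)\bigr).
$$
This is not zero by (G4), so $\beta'F_t$ is $I(0)$. In view of Proposition \ref{generic}, the proof of BLL's theorem is complete, with the additional information in (iii).

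\begin{prop}\label{main}\textbf{(Granger Representation Theorem, singular case)}
Consider a rational reduced-rank $I(1)$ family with cointegration rank $c$. For generic $p\in\Pi$, and for every $k\in\mathbb R^c$:
\begin{enumerate}
\item[(i)] Equation \eqref{arima} has a solution $F_t$ such that $\beta'F_t=\xi_\perp'S(1)F_t$ is weakly stationary with mean $k$ and rational spectral density.
\item[(ii)] For every such solution, $\beta'F_t$ is $I(0)$ and
$$
A(L)F_t=A^*(L)(1-L)F_t+\alpha\beta'F_{t-1}=h+C(0)u_t .
$$
Here $A(L)$ and $A^*(L)$ are the $r\times r$ matrix polynomials in \eqref{defs}, $A(0)=A^*(0)=I_r$, the $r\times c$ matrices $\alpha$ and $\beta$ have rank $c$, and $h=\alpha k$.
\item[(iii)] The degree of $A(L)$ is at most $q(s_1+2)-d+s_2$, and
$$\det A(z)=(1-z)^{r-c}\det S(z).$$
In particular there are exactly $r-c$ roots at $z=1$, and all the others lie outside the unit circle.
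\end{enumerate}
\end{prop}

\section{Left inverses and the number of lags}\label{conseq}

\subsection{The stable left inverse}

BLL express the coefficients of the VECM through a stable left inverse $N(z)$ of the polynomial matrix
$$
M(z)=\diag\bigl((1-z)^{-1}I_c,\ I_m\bigr)\,\zeta\,C(z),\qquad\text{where}\quad \zeta=\begin{pmatrix}\xi_\perp'\\ \xi'\end{pmatrix}.
$$
Our coefficients have the same form. Since $B(1)\zeta^{-1}=\alpha\xi_\perp'\zeta^{-1}=(\alpha\ \ 0)$, the last $m$ columns of $B(z)\zeta^{-1}$ are divisible by $1-z$. Hence
$$
N(z)=\zeta B(z)\zeta^{-1}\diag\bigl(I_c,\ (1-z)^{-1}I_m\bigr)
$$
is a polynomial. Proposition \ref{Bprop} gives
$$
N(0)=I_r,\qquad \det N(z)=1,\qquad N(z)M(z)=\zeta C(0)=M(0).
$$
Thus $N(z)$ is a stable left inverse of $M(z)$ in BLL's sense, and by construction
$$
A(z)=\zeta^{-1}N(z)\begin{pmatrix}\xi_\perp'\\(1-z)\xi'\end{pmatrix}S(z),\qquad
\alpha=\zeta^{-1}N(1)\begin{pmatrix}I_c\\0\end{pmatrix}.
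$$
These are the formulas in their Section 3.3. The definitions of $A^*(z)$ and $\beta$ in \eqref{defs} are also theirs.\footnote{The constant is printed there as $h=A(1)(k'\ \ 0)'$. Taking expectations in \eqref{vecm} shows that it must be $\alpha k$. The two expressions agree when the upper $c\times c$ block of $\beta$ is the identity, but not in general.}

BLL's Propositions 2 and 4 now follow as by-products. The left-hand side of \eqref{det} is not the zero polynomial, so $C(0)$ has rank $q$. By $N(z)M(z)=\zeta C(0)$, the matrix $M(z)$ is then zeroless. By \eqref{key}, $U(z)$ has rank $q$ for $|z|<1$, which is the usual condition for $u_t$ to be fundamental for $(1-L)F_t$, see \citet{R67}.

\subsection{A case in which the bound is attained}

Let $r=q+1$ and $s_2=0$, so that $\mathcal X$ contains all the $1\times r$ rows of degree less than $n$. Suppose that $\tilde A(L)F_t=\tilde h+C(0)u_t$, where $\tilde A(0)=I_r$ and $\deg\tilde A<n$. Taking first differences and using the non-singularity of $\Gamma$, we get $\tilde A(z)C(z)=(1-z)C(0)$. Choose a constant row $x\ne0$ with $xC(0)=0$. Then $a(z)=x\tilde A(z)$ belongs to $\mathcal X$, $a(0)=x\neq0$ and $aC=0$, contradicting (G3). In this case, therefore, the $n$ lags allowed in Proposition \ref{main}(iii) are generically necessary. We do not claim minimality in the other cases.

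\section{Summary and conclusions}\label{concl}

The finite VECM of a singular $I(1)$ vector comes from the linear equation $B(z)C(z)=(1-z)C(0)$. With $n=qs-d$ lags of $q+1$ coordinates this is a square system, and it is generically non-singular. The determinant of the solution has degree at most $r-c$, while cointegration forces it to have $r-c$ unit roots. No room is left for other roots or for a further loss of rank at $z=1$. Stability and the presence of exactly $c$ error terms thus follow together, and zerolessness, the starting point of the earlier proof, becomes a corollary.

\appendix

\section{Proof of Proposition \ref{generic}}\label{proofs}

\begin{rem}\label{onepoint}
Let a matrix have entries that are polynomials in $p$, and rank at least $\rho$ at one point of $\mathbb R^\lambda$, not necessarily in $\Pi$. Then one of its $\rho\times\rho$ minors is a non-zero polynomial. The rank is at least $\rho$ outside the zero set of this polynomial, which is closed, has no interior points and has measure zero. Finitely many such conditions are handled together by multiplying the polynomials.
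\end{rem}

Conditions (G1)--(G3) are rank conditions of this kind. They concern, respectively, the matrix $\xi\eta'$, the upper $q\times q$ block of the coefficient of $z^s$ in $C(z)$, and the matrix of the map $a\mapsto aC$ in the monomial bases. To meet all three, let the $j$-th column of $C(z)$, for $j=1,\ldots,q$, be
$$
(1-z)^se_j-(1-z)^{\epsilon_j}e_{j+1},\qquad
\epsilon_j=\begin{cases}0&\text{for } j\le m,\\ 1&\text{for } j>m.\end{cases}
$$
This matrix has degree $s$, and $C(1)=\xi\eta'$ with $\xi=-(e_2\ \cdots\ e_{m+1})$ and $\eta'=(I_m\ \ 0)$. It is therefore of the form \eqref{param} and fulfills (G1). Its first $q$ rows form a triangular matrix with determinant $(1-z)^{qs}$, which gives (G2). If $a\in\mathcal X$ and $aC=0$, then
$$
a_{j+1}=(1-z)^{s-\epsilon_j}a_j\quad\text{for } j=1,\ldots,q,\qquad\text{so that}\qquad a_{q+1}=(1-z)^na_1 .
$$
As $\deg a_{q+1}<n$, we have $a_1=0$ and hence $a=0$, which gives (G3).

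Lastly, (G4) holds at every point of $\Pi$ where the matrix
$$
\begin{pmatrix}\xi&\quad \det S(1)\,D+\dot S(1)\,\adj\bigl(S(1)\bigr)\,\xi\eta'\end{pmatrix}
$$
has rank at least $m+1$. Its entries are polynomials in $p$. Since $m<r$, that rank is reached when $S(z)=I_r$, $\xi=(e_1\ \cdots\ e_m)$ and the first column of $D$ is $e_r$. The proposition follows from Remark \ref{onepoint}. \qed

\end{document}
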